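# The Cost of Pooling Certificates in SDSI's Linked Local Name Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Abadi's logic for SDSI, the keys bound to a name pool their certificates. Halpern and van der Meyden's Logic of Local Name Containment omits this feature, and has polynomial-time name resolution and small models. Its authors suggested that pooling nevertheless deserves study. We determine what it costs. We characterize the bindings that follow from a set of name certificates in Abadi's logic, and in the Logic of Local Name Containment extended by one pooling axiom. In both, resolving a name with $\kappa$ keys is EXPTIME-complete and can be done in time $2^\kappa$ times a polynomial in the input size. This is optimal up to the polynomial factor, with no complexity assumption: every deterministic logarithmic-cost random access machine needs time $\Omega(2^\kappa/\sqrt\kappa)$ on inputs of size polynomial in $\kappa$. In both axiom systems, the shortest proof of a binding can have a number of lines doubly exponential in $\kappa$. In the extended logic, a formula of length $O(\kappa)$ can require a model with $2^{\kappa-1}$ keys.

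## 1 Introduction

In the SDSI proposal of Rivest and Lampson [RL96], each public key has its own name space, and defines names in it by signing certificates. Names can be chained, as in `Lampson's Ron`. An algorithm called REF2 computes the keys to which such an expression is bound. Abadi [Aba98] gave a logic for these names and noticed that it proves bindings that REF2 does not find. Halpern and van der Meyden [HM01] then gave a logic, LLNC, that agrees exactly with REF2. They showed that its name resolution can be done by a Datalog program, and that its satisfiable formulas have models with quadratically many keys.

The main disagreement is shown by an example of Abadi's, Example 2.4 in [HM01]. Suppose that I bind `Lampson` to two keys. The first certifies that `Ron` is bound to `Rivest`, and the second certifies that `Rivest` is bound to a key $k$. Abadi's logic puts the two certificates together, and concludes that my `Lampson's Ron` is bound to $k$. REF2 follows one key at a time, and finds nothing. We say that Abadi's logic *pools* certificates.

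Halpern and van der Meyden close their paper by observing that this conclusion is reasonable under some interpretations. For instance, a set of keys might be taken to say whatever follows from their combined certificates, by analogy with distributed knowledge. They propose such interpretations for further study. It is natural to ask whether their results can be extended to cover pooling.

We show that three of them cannot, and by how much they fail. Let $\kappa$ be the number of keys in a query.

- We describe exactly which bindings follow from a set of certificates, both in Abadi's logic and in LLNC with a pooling axiom. The description gives an algorithm that runs in time $2^\kappa$ times a polynomial.
- Every deterministic logarithmic-cost random access machine for either problem needs time $\Omega(2^\kappa/\sqrt\kappa)$ on queries of size $\kappa^{O(1)}$. This holds unconditionally, for all large $\kappa$. If no expression is bound to more than $h$ keys, for fixed $h$, then the complexity on queries of this size is $\kappa^{h\pm O(1)}$.
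- A binding can require a proof of $2^{\Omega(2^\kappa/\sqrt\kappa)}$ lines in either axiom system. In LLNC, polynomially many lines suffice.
- In LLNC with pooling, refuting a query of size $O(\kappa)$ can require a model with $2^{\kappa-1}$ keys. This is within a factor of two of the worst case.

The lower bounds use only ordinary name certificates.

The later work on SDSI names that we know of adopts the meaning given by REF2. This includes Li's logic program [Li00], the algorithm of Clarke et al. [CEE+01], the pushdown systems of Jha and Reps [JR04], and the first-order semantics of Li and Mitchell [LM03]. Exponential behavior is known when certificates may contain explicit thresholds, which correspond to alternating pushdown systems [SSE06]. We know of no earlier characterization of the bindings in Abadi's logic, and no earlier lower bound for them.

Our fixpoint equations resemble those of first-order strictness analysis, which is complete for exponential time [HY86]. Completeness does not determine the base of the exponential, however. Unconditional bounds obtained by simulating machines usually lose a constant factor in the exponent. For example, Berkholz [Ber13] proves a lower bound of $n^{(k-3)/12}$ for existential $k$-pebble games, against an upper bound of $n^{2k}$. We avoid such a loss by spending just one set of keys on each step of the simulated machine. The simulation draws on three known ideas: recursion on the time of a computation [Coo71, GS02], the simulation of mutable memory by immutable trees (see [Pip97]), and the elimination of negation on inputs of fixed Hamming weight [Ber82].

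Section 2 recalls the two logics, and Section 3 characterizes name resolution with pooling. Section 4 gives the lower bound on time, and Section 5 those on proofs and models. Section 6 discusses their scope. Proofs are in the appendix.

## 2 Two Logics for Local Names

We have disjoint infinite sets $K$ of keys and $N$ of local names, and a further set $G$ of global names. Their elements are the *simple names*. *Expressions* are built from simple names by the operation "$p$'s $q$", which we write $p.q$. It is associative in both logics. The letter $n$ always denotes a local name. The formula $p\mapsto q$ says that $p$ is bound to $q$.

Both logics have all propositional tautologies, modus ponens, and the following axioms.

- *Reflexivity:* $p\mapsto p$.
- *Transitivity:* $(p\mapsto q)\Rightarrow((q\mapsto r)\Rightarrow(p\mapsto r))$.
- *Left Monotonicity:* $(p\mapsto q)\Rightarrow(p.r\mapsto q.r)$.
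- *Associativity:* $(p.q).r\mapsto p.(q.r)$ and $p.(q.r)\mapsto(p.q).r$.

### 2.1 The Logic of Local Name Containment

A *world* $(\beta,c)$ assigns a set $\beta(g)$ of keys to each global name and a set $c(k)$ of certified formulas to each key, with finitely many certificates in all. We put $\beta(k)=\{k\}$ for keys. Given a *local name assignment* $l:K\times N\to\mathcal P(K)$, an expression denotes a set of keys at each key $k$:

$$[\![g]\!]_k=\beta(g)\ \ (g\in G\cup K),\qquad [\![n]\!]_k=l(k,n),\qquad [\![p.q]\!]_k=\bigcup_{k'\in[\![p]\!]_k}[\![q]\!]_{k'}.$$

The formula $p\mapsto q$ is true at $k$ if $[\![p]\!]_k\supseteq[\![q]\!]_k$. The formula $k'\ \mathit{cert}\ \phi$ is true if $\phi\in c(k')$. Formulas are closed under Boolean connectives. A *model* is a world and an assignment such that every certificate $n\mapsto r$ in $c(k)$ is true at $k$. This is the open semantics of [HM01].

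The system $\mathrm{AX}_{\mathit{inf}}$ is sound and complete for these models [HM01, Theorem 3.2]. Its only rule is modus ponens. Apart from soundness and the axioms above, we use only the following. It has the axiom

- *Key Linking:* $(k\ \mathit{cert}\ (n\mapsto r))\Rightarrow(k.n\mapsto k.r)$,

and its Nonemptiness(a) and Globality axioms immediately give

$$(p\mapsto k)\Rightarrow(p.g\mapsto g)\qquad(k\in K,\ g\in G\cup K).\tag{1}$$

Call a key $k$ *active* in a model if $l(k,n)\ne\emptyset$ for some $n$. Every satisfiable formula $\phi$ has a model with at most $2|\phi|^2$ active keys [HM01, Proposition 3.3].

### 2.2 Abadi's Logic

In place of $\mathit{cert}$, Abadi has formulas $p\ \mathit{says}\ \phi$, for arbitrary expressions $p$. A *structure* consists of a set $W$, subsets $\alpha(g)\subseteq W$ for $g\in G\cup K$, and subsets $\rho(n,x)\subseteq W$ for $x\in W$. (There are also primitive propositions, which we make false in every structure we build.) We put $[\![g]\!]_x=\alpha(g)$ and $[\![n]\!]_x=\rho(n,x)$, and treat $p.q$ as above. Here $p\mapsto q$ is true at $x$ if $[\![p]\!]_x\subseteq[\![q]\!]_x$, and $p\ \mathit{says}\ \phi$ is true at $x$ if $\phi$ is true throughout $[\![p]\!]_x$.

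Abadi's system, which we call $\mathrm{AX}_A$, is sound for this semantics. It adds the following to the common axioms.

- *Distribution:* $(p\ \mathit{says}\ (\phi\Rightarrow\psi))\Rightarrow((p\ \mathit{says}\ \phi)\Rightarrow(p\ \mathit{says}\ \psi))$.
- *Necessitation:* from $\phi$ infer $p\ \mathit{says}\ \phi$.
- *Globality:* $p.g\mapsto g$ for $g\in G\cup K$.
- *Linking:* $(p\ \mathit{says}\ (n\mapsto r))\Rightarrow(p.n\mapsto p.r)$.
- *Speaking-for:* $(p\mapsto q)\Rightarrow((q\ \mathit{says}\ \phi)\Rightarrow(p\ \mathit{says}\ \phi))$.

### 2.3 The Pooling Axiom

The example in the introduction applies Speaking-for and then Linking. Their combined effect can be stated in the language of LLNC:

- *Pooling:* $(p\mapsto k)\wedge(k\ \mathit{cert}\ (n\mapsto r))\Rightarrow(p.n\mapsto p.r)$.

We call $p$ the *prefix* of an instance of Pooling or Linking. Key Linking amounts to the case $p=k$. Let $\mathrm{AX}_P$ be $\mathrm{AX}_{\mathit{inf}}$ together with Pooling. A *pooling model* is a model in which all instances of Pooling are true at all keys. Clearly $\mathrm{AX}_P$ is sound for pooling models.

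## 3 Name Resolution with Pooling

A *query* $Q$ consists of finitely many bindings $\beta$ of global names to keys, finitely many certificates $c$ of the form $n\mapsto r$, and a *goal* $k.p\mapsto k'$. Let $|Q|$ be its number of symbols, let $K_Q$ be the set of keys in it, and let $\kappa=|K_Q|$. Let $E_Q$ be the conjunction of the formulas $g\mapsto k''$ for $g\in G$ and $k''\in\beta(g)$, and the formulas $k''\ \mathit{cert}\ (n\mapsto r)$ for $n\mapsto r\in c(k'')$. Put

$$\phi_Q\ =\ \big(E_Q\Rightarrow(k.p\mapsto k')\big).$$

In Abadi's logic we read $\mathit{says}$ for $\mathit{cert}$.

A *pool* is a subset of $K_Q$. We interpret expressions as monotone maps on pools. Maps $F_n$ for the local names extend to expressions with keys in $K_Q$ by

$$F_g(S)=\beta(g)\quad(g\in G\cup K_Q),\qquad F_{p.q}(S)=F_q(F_p(S)).\tag{2}$$

This is the *lax* version. The *strict* version differs only in putting $F_g(\emptyset)=\emptyset$, as befits the weaker Globality axiom of LLNC. In either version, let $F$ be the least monotone solution of

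$$F_n(S)=\bigcup\{F_r(S): n\mapsto r\in c(k'')\text{ for some }k''\in S\}.\tag{3}$$

Thus one member of the pool supplies the certificate, but its right-hand side is evaluated on the whole pool. The query is *positive* if $k'\in F_p(\{k\})$, and *negative* otherwise.

**Theorem 3.1:** *(a) In the lax version, $Q$ is positive iff $\phi_Q$ is provable in $\mathrm{AX}_A$ iff $\phi_Q$ is valid in Abadi's semantics. (b) In the strict version, $Q$ is positive iff $\phi_Q$ is provable in $\mathrm{AX}_P$ iff $\phi_Q$ is valid in pooling models.*

The proof represents a pool by the set of pools above it for Abadi's logic, and by the set of nonempty pools below it for LLNC. This accounts for the opposite inclusions in the two semantics. In the first representation, $[\![p]\!]_x$ is the intersection of the sets $\alpha(k)$ over the keys $k$ to which $p$ is bound. So $\mathit{says}$ is distributed knowledge there, as suggested in [HM01].

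A query is *plain* if it has no global names, the expression $p$ in its goal contains only local names, and each right-hand side is either a key or contains only local names. The two versions agree on plain queries, since (3) then never evaluates a key on the empty pool. All our lower bounds use plain queries.

The *width* of $Q$ is the largest size of a set $F_q(\{k\})$, over all $k\in K_Q$ and all expressions $q$ with keys in $K_Q$.

**Proposition 3.2:**

*(a) In either version, given $Q$ and an upper bound $h$ on its width, we can decide whether $Q$ is positive in time $|Q|^{O(1)}\sum_{j\le h}\binom{\kappa}{j}$. In particular, time $2^\kappa|Q|^{O(1)}$ always suffices.*

*(b) If $Q$ is positive, then $\phi_Q$ has a proof of at most $2^{2^\kappa|Q|^{O(1)}}$ lines in the corresponding system.*

*(c) If $Q$ is negative in the strict version, then $\phi_Q$ fails in a pooling model with fewer than $2^\kappa$ active keys.*

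The next two sections show that none of these bounds can be much improved.

## 4 A Lower Bound on Time

By a *RAM* we mean a deterministic random access machine with addition, subtraction and indirect addressing, under the logarithmic cost measure [CR73]. An instruction costs the total bit length of the addresses and values it uses.

**Theorem 4.1:** *There is an absolute constant $d$ with the following property. For every RAM $A$ there are $\gamma>0$ and $s_0$ such that, whenever $s\ge s_0$ and $1\le h<s$, there is a plain query $Q$ with $s+1$ keys, width at most $h+1$, and $|Q|\le s^d$, on which $A$ does not return the correct answer in time less than*

$$\gamma\left(\binom sh-s^d\right).$$

*This holds even if $A$ is given the width bound.*

**Corollary 4.2:** *In either version:*

*(a) Every RAM that decides plain queries needs worst-case time $\Omega(2^\kappa/\sqrt\kappa)$ on those with $\kappa$ keys and size at most $\kappa^d$.*

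*(b) For each fixed $h>d+1$, it needs time $\Omega(\kappa^{h-1})$ on those that also have width at most $h$.*

*(c) Deciding whether a query is positive is EXPTIME-complete, even for plain queries.*

So tabulating all possible pools is optimal, up to a polynomial factor whose degree does not depend on the width. Unit-cost machines with words of $\kappa^{O(1)}$ bits and polynomial-time word operations gain at most another polynomial factor, since a RAM simulates them with that overhead.

By Theorem 3.1, the same bounds apply to every logic lying between $\mathrm{AX}_A$ and Abadi's semantics, or between $\mathrm{AX}_P$ and the pooling models. They also limit the logic programming approach. The Datalog program of [HM01] has a bounded number of variables per rule once long rule bodies are split, and such programs can be evaluated in polynomial time. With pooling, no polynomial-time translation into such programs exists.

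## 5 Lower Bounds on Proofs and Models

A server might hope to avoid the cost of name resolution by asking the client for a proof. This works well in $\mathrm{AX}_{\mathit{inf}}$. There are polynomially many formulas $k.e\mapsto k'$ with $k,k'\in K_Q$ and $e$ a subexpression of $Q$. Those found by REF2 can be ordered so that each follows from $E_Q$ and earlier ones in a bounded number of lines.

With pooling, writing down a proof can take exponentially longer than deciding the query. In the next theorem, a proof is a sequence of formulas in which lines may be reused and any tautology counts as one line.

**Theorem 5.1:** *For each $s\ge4$ there is a positive plain query $Q$ with $s$ keys and size $s^{O(1)}$ such that every proof of $\phi_Q$ in $\mathrm{AX}_A$ or $\mathrm{AX}_P$ has at least $2^{T-1}$ lines, where $T=\binom{s}{\lfloor s/2\rfloor}$.*

The reason is that the axioms cannot transfer a conclusion from one prefix to another prefix with the same pool.

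Negative answers also lose their small witnesses.

**Theorem 5.2:** *For each $s\ge1$ there is a negative plain query $Q$ with $s+1$ keys and size $O(s)$ such that every pooling model in which $\phi_Q$ fails has at least $2^s$ active keys.*

Thus the quadratic bound of [HM01, Proposition 3.3] fails exponentially for pooling models.

## 6 Conclusions

The difference between Abadi's logic and LLNC can look like a choice about a few unusual examples. Our results show that the restriction of Linking to keys is also essential to the efficiency of LLNC. Allowing an arbitrary prefix makes name resolution and models exponential, and proofs doubly exponential.

There are limits to these results. The time bound concerns uniform deterministic algorithms. The constructions rely on Pooling for arbitrary prefixes, and those for time and proofs use recursively defined names. Halpern and van der Meyden also mention a second reading of Abadi's example, on which every name denotes a single individual. That reading lets one infer that different keys have the same owner, so it goes beyond both semantics considered here, and our bounds do not cover it.

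## A Proofs

Each result is restated before its proof. Throughout, $L$ is a finite set of keys containing $K_Q$, and we take pools to be subsets of $L$, reading $L$ for $K_Q$ in (2). We have $L=K_Q$ except in the proof of Theorem 5.1. An expression is *over $L$* if all its keys are in $L$.

Let $F^0_n(S)=\emptyset$, and let $F^{i+1}_n$ be the right-hand side of (3) evaluated with $F^i$. The maps $F^i$ are monotone, increase with $i$, and reach $F$ after at most $|Q|\,|L|\,2^{|L|}$ steps. Note that $F_n(\emptyset)=\emptyset$ for every local name $n$.

We begin with a way of building models. A *frame* consists of a finite partial order $X$ and monotone maps $f_n:X\to X$, for $n\in N$, such that:

- $X$ contains the pools, which are ordered among themselves by inclusion;
- $\emptyset$ is the least element, and nothing lies strictly between it and a singleton;
- $f_n(\emptyset)=\emptyset$ for all $n$.

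Extend $f$ to expressions over $L$ as in (2), in either version. An element $x$ is *good* if $f_n(x)\ge f_r(x)$ whenever $\{k\}\le x$ and $n\mapsto r\in c(k)$. Write ${\uparrow}x=\{y:y\ge x\}$ and ${\downarrow}x=\{y:\emptyset\ne y\le x\}$.

The *upper structure* of the frame uses the lax version. It has $W=X$, $\rho(n,x)={\uparrow}f_n(x)$, and $\alpha(g)={\uparrow}\beta(g)$ for $g\in G\cup L$. Other keys have $\alpha(k)=\emptyset$.

The *lower structure* is for LLNC and uses the strict version. Identify each singleton $\{k\}$ with $k$, and the remaining elements of $X\setminus\{\emptyset\}$ with distinct keys outside $L$. Keep the certificates $c$, interpret $g\in G$ as ${\downarrow}\beta(g)$, and put $l(x,n)={\downarrow}f_n(x)$. All other keys are inactive.

**Lemma A.1:** *Let $p$ and $q$ be over $L$.*

*(a) In the upper structure $[\![p]\!]_x={\uparrow}f_p(x)$. In the lower structure $[\![p]\!]_x={\downarrow}f_p(x)$ for $x\neq\emptyset$. In both, $p\mapsto q$ is true at $x$ iff $f_p(x)\ge f_q(x)$.*

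*(b) If all singletons are good, the lower structure is a model of $E_Q$. An instance of Pooling with prefix $p$ is true in it at $x$ whenever $f_p(x)$ is good.*

*(c) If all elements are good, the upper structure satisfies $E_Q$ and the lower structure is a pooling model.*

**Proof:** For (a), use induction on $p$. The base cases hold by definition. The inductive step uses

$$\bigcup_{y\in{\uparrow}z}{\uparrow}f_q(y)={\uparrow}f_q(z),\qquad \bigcup_{y\in{\downarrow}z}{\downarrow}f_q(y)={\downarrow}f_q(z).$$

These follow from monotonicity, together with strictness when $z=\emptyset$ in the second identity.

The first claim of (b) follows from (a). For the second, suppose more generally that the prefix $p$ of an instance denotes ${\downarrow}z$ with $z$ good, and that the antecedent holds. Then $n\mapsto r\in c(k)$, so $k\in L$, $r$ is over $L$, and $\{k\}\le z$. Hence $[\![p.n]\!]={\downarrow}f_n(z)\supseteq{\downarrow}f_r(z)=[\![p.r]\!]$.

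The first claim of (c) also follows from (a). For the second we must allow prefixes that are not over $L$. Consider the family consisting of the sets ${\downarrow}z$ and the singletons of keys outside $L$. It contains all singletons. For each simple name $e$, it is closed under $D\mapsto\bigcup_{y\in D}[\![e]\!]_y$. So every expression, at every key, denotes a member of the family. If a prefix denotes ${\downarrow}z$, the argument for (b) applies. If it denotes a single key outside $L$, the antecedent of Pooling is false. ∎

**Theorem 3.1:** *(a) In the lax version, $Q$ is positive iff $\phi_Q$ is provable in $\mathrm{AX}_A$ iff $\phi_Q$ is valid in Abadi's semantics. (b) In the strict version, $Q$ is positive iff $\phi_Q$ is provable in $\mathrm{AX}_P$ iff $\phi_Q$ is valid in pooling models.*

**Proof:** Provability implies validity by soundness.

Suppose that $Q$ is negative. Take the frame whose elements are just the pools, with $f=F$. By (3), every element is good. By Lemma A.1, the appropriate structure satisfies $E_Q$ and falsifies the goal at $\{k\}$. So validity implies positivity.

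It remains to show that positivity implies provability. Write $q\rhd S$ if $E_Q\Rightarrow(q\mapsto k'')$ is provable for every $k''\in S$. We show that, for all $q$ and $S$,

$$q\rhd S\quad\text{implies}\quad q.e\rhd F^i_e(S).\tag{4}$$

The proof is by induction on $i$, with a subinduction on $e$.

- If $e=g\in G\cup L$, then $g\rhd\beta(g)$, so it suffices to derive $q.g\mapsto g$. In $\mathrm{AX}_A$ this is Globality. In the strict version there is nothing to prove if $S=\emptyset$, and otherwise (1) applies.
- If $e=n$, there is nothing to prove for $i=0$. For $i>0$, let $n\mapsto r$ be issued by a key in $S$. The induction hypothesis gives $q.r\rhd F^{i-1}_r(S)$. From $E_Q$ we derive $q.n\mapsto q.r$ by Pooling, or by Speaking-for and Linking. Now use Transitivity, and take the union over all such certificates.
- If $e=e_1.e_2$, apply (4) to $e_1$, then to $e_2$ with $q.e_1$ in place of $q$, and use Associativity.

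Taking $q=k$, $S=\{k\}$, $e=p$, and $i$ large completes the proof. ∎

**Proposition 3.2:** *(a) Given a width bound $h$, positivity can be decided in time $|Q|^{O(1)}\sum_{j\le h}\binom\kappa j$. (b) Positive queries have proofs of at most $2^{2^\kappa|Q|^{O(1)}}$ lines. (c) Negative queries, in the strict version, fail in a pooling model with fewer than $2^\kappa$ active keys.*

**Proof:** For (a), keep a table entry $M(e,S)$, initially empty, for each subexpression $e$ of $Q$ and each pool $S$ of size at most $h$. Entries for larger pools are read as empty. To *evaluate* an entry, add to it:

- $F_e(S)$, if $e$ is a key or global name;
- each $M(r,S)$ such that a key in $S$ issues $e\mapsto r$, if $e$ is a local name;
- $M(r,M(q,S))$, if $e=q.r$.

Evaluate every entry once. Record with each entry the entries that have read it, and evaluate them again whenever it grows. An entry grows at most $\kappa$ times. Hence each entry reads at most $|Q|+\kappa+2$ distinct entries during the whole run, and is evaluated polynomially often. This gives the time bound.

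By monotonicity of $F$, we have $M(e,S)\subseteq F_e(S)$ throughout. Call $S$ *attainable* if $S\subseteq F_q(\{k\})$ for some $q$. An attainable pool $S$ has size at most $h$, and each $M(e,S)$ is again attainable. On termination, $F^i_e(S)\subseteq M(e,S)$ for all attainable $S$, by induction on $i$ and then $e$. The only case that is not immediate is

$$F^i_r(F^i_q(S))\subseteq F^i_r(M(q,S))\subseteq M(r,M(q,S))\subseteq M(q.r,S).$$

Since $\{k\}$ is attainable, $M(p,\{k\})=F_p(\{k\})$.

For (b), let $\lambda_i$ be the largest number of lines that the proof of (4) adds at stage $i$ when $e$ is a local name. An expression with $m$ simple names then needs at most $m(\lambda_i+|Q|^{O(1)})$ lines. So $\lambda_0=0$ and $\lambda_{i+1}\le|Q|\lambda_i+|Q|^{O(1)}$. We need at most $|Q|\kappa2^\kappa$ stages, which gives the bound.

For (c), the lower structure used for Theorem 3.1 has at most one active key for each nonempty pool. ∎

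The lower bounds on time and proofs both use pools as the readings of a clock. Fix $1\le h<s$ and *clock keys* $C=\{k_1,\dots,k_s\}$. Let $T=\binom sh$. List the $h$-element subsets of $C$ as $S_0,\dots,S_{T-1}$, in increasing order of $\sum_{k_i\in S}2^i$. Thus $S_0=\{k_1,\dots,k_h\}$ and $k_s\in S_{T-1}$. To *declare* $n\mapsto r$ is to have every clock key issue it.

**Lemma A.2:** *In time $s^{O(1)}$ we can construct certificates, issued by clock keys and with keys or local names as right-hand sides, that define names with the following properties.*

*(a) $F_{\mathtt{id}}(S)=S\cap C$. If $S$ meets $C$, then $F_{\mathtt{first}}(S)=S_0$ and $F_{\mathtt{last}}(S)=S_{T-1}$.*

*(b) $F_{\mathtt{zero}}(S_0)=S_0$, and $F_{\mathtt{zero}}(S_t)=\emptyset$ for $t>0$.*

*(c) $F_{\mathtt{prev}}(S_0)=\emptyset$, and $F_{\mathtt{prev}}(S_t)=S_{t-1}$ for $t>0$. Also $F_{\mathtt{bit}_i}(S_t)=F_{\mathtt{prev}}(S_t)\cap\{k_i\}$.*

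*(d) The names $\mathtt{zero}$ and $\mathtt{bit}_i$ map every pool with fewer than $h$ clock keys to $\emptyset$.*

*(e) Every name introduced, including auxiliary names, maps each $S_t$ to a subset of $C$ of size at most $h$.*

**Proof:** Let $k_i$ issue $\mathtt{id}\mapsto k_i$. Declare $\mathtt{first}\mapsto k$ for $k\in S_0$ and $\mathtt{last}\mapsto k$ for $k\in S_{T-1}$. Put $z_0=\mathtt{zero}$ and $z_h=\mathtt{id}$, and let $k_j$ issue $z_{j-1}\mapsto z_j$ for $1\le j\le h$. Then $F_{\mathtt{zero}}(S)$ is $S\cap C$ if $S\supseteq S_0$, and is empty otherwise.

Represent a subset of $C$ by its characteristic string $x_1\cdots x_s$. For $t>0$, the string of $S_t$ has the form $1^a0^b1v$ with $b\ge1$, and the string of $S_{t-1}$ is $0^{b-1}1^{a+1}0v$. So bit $i$ of the latter is determined by $a$, $b$ and $x_i$. We can therefore build a deterministic automaton with $s^{O(1)}$ states that accepts the string of $S_t$ iff $t>0$ and $k_i\in S_{t-1}$. Let its transition function be $\delta$ and its initial state $\sigma_0$.

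For this $i$, take fresh names $[j,m,\sigma]$, where $0\le j\le s$, $0\le m\le h$, and $\sigma$ is a state. Put $\mathtt{bit}_i=[0,0,\sigma_0]$.

- For $j<s$, declare $[j,m,\sigma]\mapsto[j+1,m,\delta(\sigma,0)]$.
- For $j<s$ and $m<h$, let $k_{j+1}$ alone issue $[j,m,\sigma]\mapsto[j+1,m+1,\delta(\sigma,1)]$.
- For accepting $\sigma$, declare $[s,h,\sigma]\mapsto k_i$.

When (3) is unfolded, all these names are evaluated on the same pool $S$. A chain of certificates from $\mathtt{bit}_i$ to $k_i$ guesses an accepted string with exactly $h$ ones, and can guess a one only at a key in $S$. Thus $F_{\mathtt{bit}_i}(S)=\{k_i\}$ if $S$ contains an accepted $S_t$, and it is empty otherwise. Since $S_t$ contains no other $h$-element set, declaring $\mathtt{prev}\mapsto\mathtt{bit}_i$ for all $i$ gives (c). Part (d) is now clear. For (e), each $[j,m,\sigma]$ yields at most one key, and each $z_j$ yields a subset of its argument. ∎

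A *list program* has numbered lines and finitely many registers $R_i$. A register holds either $\mathit{nil}$ or an immutable pair of such values. Each line is an assignment

$$R_i:=\mathit{nil},\qquad R_i:=\mathit{cons}(R_j,R_{j'}),\qquad R_i:=\mathit{hd}(R_j),\qquad R_i:=\mathit{tl}(R_j),$$

or a jump "if $R_j=\mathit{nil}$ go to $\ell'$, else to $\ell''$". We let $\mathit{hd}(\mathit{nil})=\mathit{tl}(\mathit{nil})=\mathit{nil}$. Execution starts at line 1 with all registers $\mathit{nil}$. An assignment passes control to the next line, and the last line is a jump. A program halts by reaching a line that always jumps to itself. One such line is designated as *accepting*.

List programs simulate a RAM with constant overhead relative to its logarithmic cost. Store integers as signed lists of bits. Store memory as a binary tree, with the contents of an address at the node reached by following its bits. A read follows this path. A write follows it, saving the nodes on a stack, and then rebuilds them in reverse order. These operations, as well as addition, subtraction and sign tests, take time linear in the bit lengths involved.

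**Lemma A.3:** *Given a list program $P$ and $1\le h<s$, we can construct in time $(s+|P|)^{O(1)}$ a plain query $Q(P,s,h)$ with $s+1$ keys and width at most $h+1$ that is positive iff $P$ is at its accepting line after $T-1$ steps.*

**Proof:** We address each pair by the time of its creation. Step $t$ leads from time $t-1$ to time $t$. If it executes a $\mathit{cons}$, the new pair has address $t$, and we write $\eta(t)$ and $\theta(t)$ for the addresses of its components. The address of $\mathit{nil}$ is 0, and $\eta(0)=\theta(0)=0$. At time $t$, let $\ell(t)$ be the current line, and let $v_i(t)\le t$ be the address in $R_i$.

Start with the certificates of Lemma A.2. Add one key $k_0$, whose only certificate is $\mathtt{gate}\mapsto\mathtt{id}$, and declare $\mathtt{flag}\mapsto k_0$. For each expression $e$ tested below, declare

$$\mathtt{keep}_e\mapsto\mathtt{id},\qquad \mathtt{keep}_e\mapsto e.\mathtt{flag},$$

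and write $e?$ for $\mathtt{keep}_e.\mathtt{gate}$. Suppose that $F_e(S_t)\subseteq C$. Then $\mathtt{keep}_e$ maps $S_t$ to $S_t\cup\{k_0\}$ if $F_e(S_t)$ is nonempty, and to $S_t$ otherwise. Hence

$$F_{e?}(S_t)=\begin{cases}S_t&\text{if }F_e(S_t)\ne\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}\tag{5}$$

Introduce names $\mathtt{at}_\ell$, $\mathtt{reg}_i$, $\mathtt{hd}$ and $\mathtt{tl}$. Declare $n\mapsto\mathtt{zero}$ for $n$ equal to $\mathtt{at}_1$, $\mathtt{hd}$, $\mathtt{tl}$, and each $\mathtt{reg}_i$. For each line $\ell$, put $e_\ell=\mathtt{prev}.\mathtt{at}_\ell$ and make the declarations in every row that applies.

| Line $\ell$ | Declarations |
|---|---|
| is an assignment | $\mathtt{at}_{\ell+1}\mapsto e_\ell?$ |
| jumps on $R_j$ to $\ell'$ or $\ell''$ | $\mathtt{at}_{\ell'}\mapsto(e_\ell.\mathtt{reg}_j.\mathtt{zero})?$ and $\mathtt{at}_{\ell''}\mapsto(e_\ell.\mathtt{reg}_j.\mathtt{prev})?$ |
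| does not assign to $R_i$ | $\mathtt{reg}_i\mapsto e_\ell.\mathtt{reg}_i$ |
| is $R_i:=\mathit{nil}$ | $\mathtt{reg}_i\mapsto e_\ell.\mathtt{first}$ |
| is $R_i:=\mathit{hd}(R_j)$ | $\mathtt{reg}_i\mapsto e_\ell.\mathtt{reg}_j.\mathtt{hd}$ |
| is $R_i:=\mathit{tl}(R_j)$ | $\mathtt{reg}_i\mapsto e_\ell.\mathtt{reg}_j.\mathtt{tl}$ |
| is $R_i:=\mathit{cons}(R_j,R_{j'})$ | $\mathtt{reg}_i\mapsto e_\ell?$ and $\mathtt{hd}\mapsto e_\ell.\mathtt{reg}_j$ and $\mathtt{tl}\mapsto e_\ell.\mathtt{reg}_{j'}$ |

We claim that, for $0\le t<T$:

1. $F_{\mathtt{at}_\ell}(S_t)=S_t$ if $\ell=\ell(t)$, and it is empty otherwise.
2. $F_{\mathtt{reg}_i}(S_t)=S_{v_i(t)}$.
3. If $t$ is an address, then $F_{\mathtt{hd}}(S_t)=S_{\eta(t)}$ and $F_{\mathtt{tl}}(S_t)=S_{\theta(t)}$. Otherwise both are empty.

We use strong induction on $t$ and the equality (3). At $t=0$, every $e_\ell$ yields $\emptyset$. So does every right-hand side in the table, by (5) and the fact that local names preserve $\emptyset$. Only the declarations $n\mapsto\mathtt{zero}$ contribute, and they give the claim.

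For $t>0$, those declarations contribute nothing. By the induction hypothesis, $F_{e_\ell}(S_t)$ is $S_{t-1}$ if $\ell=\ell(t-1)$, and is empty otherwise. So only the rows for the line $\ell=\ell(t-1)$ contribute. For this line, $e_\ell.\mathtt{reg}_j$ yields $S_v$, where $v=v_j(t-1)$ is an address smaller than $t$. Following it by $\mathtt{hd}$ or $\mathtt{tl}$ yields $S_{\eta(v)}$ or $S_{\theta(v)}$, by the induction hypothesis at $v$. Following it by $\mathtt{zero}$ yields a nonempty set iff $v=0$, and following it by $\mathtt{prev}$ does so iff $v>0$. By (5), the first two rows therefore give exactly the next line. The other rows give exactly the new register contents and the components of any new pair. In particular, in the last row $e_\ell?$ yields $S_t$, the address of that pair. This proves the claim.

Let the goal be $k_1.(\mathtt{last}.\mathtt{at}_\ell)\mapsto k_s$, where $\ell$ is the accepting line. The query is plain, and by the claim it is positive iff $\ell(T-1)=\ell$.

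It remains to bound the width. No right-hand side begins with $\mathtt{gate}$, and $k_0$ issues no certificate for any other name. By induction on the stages, $F_n(S)=F_n(S\cap C)$ for all $n\ne\mathtt{gate}$. Also $F_{\mathtt{gate}}(S)\subseteq S\cap C$. Every $F_n(S_t)$ has at most $h$ clock keys, by Lemma A.2(e), the claim, and the definitions of $\mathtt{flag}$ and $\mathtt{keep}_e$. Every set of at most $h$ clock keys lies in some $S_t$. By monotonicity, every simple name thus preserves the property of having at most $h$ clock keys. Singletons have this property, and there is only one other key, so the width is at most $h+1$. ∎

**Theorem 4.1:** *There is a constant $d$ such that, for every RAM $A$, some $\gamma>0$, all large $s$, and all $1\le h<s$, there is a plain query with $s+1$ keys, width at most $h+1$ and size at most $s^d$ on which $A$, even given the width bound, does not return the correct answer in time less than $\gamma(\binom sh-s^d)$.*

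**Proof:** For a list program $P$ and a bit string $x$, let $P[x]$ be the program that builds $x$ as a list in $R_1$, using $O(|x|)$ lines, and then runs $P$. Define a list program $D$ as follows. When $R_1$ holds a string $x$ encoding a triple $(P,s,h)$, with $s$ and $h$ in binary, $D$

1. constructs the query $Q(P[x],s,h)$ and prepares it, with the width bound $h+1$, as input for $A$;
2. simulates $A$ on this input;
3. halts when $A$ does, accepting iff $A$ answers "negative".

Let $x$ encode $(D,s,h)$, and put $Q=Q(D[x],s,h)$. This is exactly the query that $D[x]$ constructs.

For $s$ large in terms of $A$, both $x$ and the text of $D[x]$ have length at most $s$. Step 1 is a polynomial-time procedure that does not depend on $A$. So there is an absolute integer $d$ such that $|Q|\le s^d$ and $D[x]$ completes step 1 within $s^d$ steps. If $A$ answers in time $\tau$, then $D[x]$ halts within $s^d+b\tau$ steps, where the integer $b$ depends only on $A$.

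Suppose that $\tau<(T-s^d)/b$. Then $D[x]$ has halted by time $T-1$. By Lemma A.3, $Q$ is positive iff $D[x]$ accepts, and this happens iff $A$ answers "negative". So $A$ is wrong. Take $\gamma=1/b$. ∎

**Corollary 4.2:** *On plain queries of size at most $\kappa^d$, a correct RAM needs (a) time $\Omega(2^\kappa/\sqrt\kappa)$, and (b) time $\Omega(\kappa^{h-1})$ for any fixed width bound $h>d+1$. (c) Positivity is EXPTIME-complete, even for plain queries.*

**Proof:** Apply Theorem 4.1 with $s=\kappa-1$. For (a), use $h=\lfloor s/2\rfloor$. For (b), use $h-1$ in place of $h$. In (c), membership follows from Proposition 3.2(a). For hardness, a language in EXPTIME has a list program $P$ such that $P[x]$ decides $x$ in $2^{|x|^{O(1)}}$ steps. Map $x$ to $Q(P[x],s,\lfloor s/2\rfloor)$, where $s$ is a sufficiently large polynomial in $|x|$. ∎

**Theorem 5.1:** *For each $s\ge4$ there is a positive plain query $Q$ with $s$ keys and size $s^{O(1)}$ such that every proof of $\phi_Q$ in $\mathrm{AX}_A$ or $\mathrm{AX}_P$ has at least $2^{T-1}$ lines, where $T=\binom s{\lfloor s/2\rfloor}$.*

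**Proof:** Take the clock of Lemma A.2 with $h=\lfloor s/2\rfloor\ge2$. For $j=1,2$, let $k_1$ issue $\mathtt{and}_j\mapsto\mathtt{and}'_j$, and let $k_2$ issue $\mathtt{and}'_j\mapsto k_j$. Then $F_{\mathtt{and}_j}(S)$ is $\{k_j\}$ if $k_1,k_2\in S$, and is empty otherwise. For $j=1,2$ and all $i$, declare

$$\mathtt{dec}_j\mapsto\mathtt{bit}_i,\qquad \mathtt{both}\mapsto\mathtt{zero}.\mathtt{and}_j,\qquad \mathtt{both}\mapsto\mathtt{dec}_j.\mathtt{both}.\mathtt{and}_j.$$

Each $\mathtt{dec}_j$ acts as $\mathtt{prev}$ does. By induction on $t$, we have $F_{\mathtt{both}}(S_t)=\{k_1,k_2\}$. So the query with goal $k_1.(\mathtt{last}.\mathtt{both}.\mathtt{and}_1)\mapsto k_1$ is positive.

Fix a proof of $\phi_Q$, and let $L$ contain all its keys. Fix a sequence $\xi=(\xi_1,\dots,\xi_{T-1})\in\{1,2\}^{T-1}$. We show that the proof contains an instance of Linking or Pooling whose prefix, read as a string of simple names, ends in

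$$\mathtt{last}.\mathtt{dec}_{\xi_{T-1}}\cdots\mathtt{dec}_{\xi_1}.\tag{6}$$

A prefix ends in (6) for at most one $\xi$, so this gives the theorem.

*The frame.* Add to the pools a new element $\hat S_t$ just below each $S_t$. That is, for a pool $S$, put $S<\hat S_t$ iff $S\subsetneq S_t$, and $\hat S_t<S$ iff $S_t\subseteq S$. Distinct new elements are incomparable. This is a partial order, because the sets $S_t$ form an antichain. Let $\pi$ be the monotone map that sends $\hat S_t$ to $S_t$ and fixes the pools. Put $f_n(x)=F_n(\pi x)$, with these exceptions:

- $f_{\mathtt{last}}(x)=\hat S_{T-1}$ if $\pi x$ meets $C$;
- $f_{\mathtt{dec}_{\xi_t}}(\hat S_t)=\hat S_{t-1}$ for $t\ge1$;
- $f_{\mathtt{both}}(\hat S_t)=\{k_{3-\xi_t}\}$ for $t\ge1$, and $f_{\mathtt{both}}(\hat S_0)=\emptyset$.

Each exception lowers a value. By induction, $f_e(x)\le F_e(\pi x)$ for every $e$ over $L$.

The map $f_{\mathtt{last}}$ is clearly monotone. The maps for $\mathtt{dec}_j$ and $\mathtt{both}$ are lowered only at new elements. Everything strictly below a new element is a pool with fewer than $h$ keys, which these maps send to $\emptyset$ by Lemma A.2(d). So they too are monotone. Since $h\ge2$, no new element lies below a singleton, and we have a frame.

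*Every element $x\neq\hat S_0$ is good.* If $f_n(x)=F_n(\pi x)$, then $f_r(x)\le F_r(\pi x)\le f_n(x)$ for every applicable certificate $n\mapsto r$. It remains to check the exceptions.

- The right-hand sides for $\mathtt{last}$ yield single keys of $S_{T-1}$. These lie below $\hat S_{T-1}$, since $h\ge2$.
- At $\hat S_t$, each right-hand side for $\mathtt{dec}_{\xi_t}$ yields at most one key of $S_{t-1}$, and so lies below $\hat S_{t-1}$.
- At $\hat S_t$ with $t\ge1$, the expressions $\mathtt{zero}.\mathtt{and}_j$ yield $\emptyset$. So does $\mathtt{dec}_j.\mathtt{both}.\mathtt{and}_j$ for $j=\xi_t$, because $f_{\mathtt{both}}(\hat S_{t-1})$ has at most one key. For $j=3-\xi_t$, it yields a subset of $\{k_j\}=f_{\mathtt{both}}(\hat S_t)$.

Let $x_0=\{k_1\}$. Since $f_{\mathtt{both}}(\hat S_{T-1})$ is a singleton, the left side of the goal has value $\emptyset$ at $x_0$. So the goal is false at $x_0$ in both the upper and the lower structure.

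Call a prefix $p$ *critical* if $f_p(x_0)=\hat S_0$. A simple name can produce $\hat S_{T-1}$ only if it is $\mathtt{last}$. It can produce $\hat S_{t-1}$, for $1\le t<T$, only if it is $\mathtt{dec}_{\xi_t}$ applied to $\hat S_t$. Hence every critical prefix ends in (6). Suppose, for a contradiction, that no instance in the proof has a critical prefix.

*The case of $\mathrm{AX}_P$.* By Lemma A.1(b) and the soundness of $\mathrm{AX}_{\mathit{inf}}$, every axiom in the proof is true at $x_0$ in the lower structure. Modus ponens preserves this, so $\phi_Q$ is true there. But $E_Q$ is true and the goal is false.

*The case of $\mathrm{AX}_A$.* Here we must also deal with Necessitation. Using the upper structure, define a Boolean valuation $V$ on formulas. Primitive propositions and formulas $p\mapsto q$ get their truth values at $x_0$. A formula $p\ \mathit{says}\ \psi$ is true under $V$ iff $\psi$ is true, *in the ordinary semantics*, at all elements of ${\uparrow}f_p(x_0)\setminus\{\hat S_0\}$.

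Tautologies, the axioms not involving $\mathit{says}$, and Distribution are true under $V$. So is Speaking-for, since $p\mapsto q$ gives ${\uparrow}f_p(x_0)\subseteq{\uparrow}f_q(x_0)$. Consider an instance of Linking whose prefix $p$ is not critical. Its antecedent implies that $n\mapsto r$ is true at $f_p(x_0)$. By Lemma A.1(a), this is equivalent to its consequent. A line obtained by Necessitation is true under $V$, because its premise is a theorem and so is true throughout the upper structure. Modus ponens preserves truth under $V$.

Hence $\phi_Q$ is true under $V$. But $E_Q$ is true under $V$, since all elements other than $\hat S_0$ are good, and the goal is false. This is again a contradiction. ∎

**Theorem 5.2:** *For each $s\ge1$ there is a negative plain query $Q$ with $s+1$ keys and size $O(s)$ such that every pooling model in which $\phi_Q$ fails has at least $2^s$ active keys.*

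**Proof:** We use the fooling-set method from automata theory [Bir92]. The keys are $k_0,\dots,k_s$, and there is no clock. Each $k_i$ issues $\mathtt{id}\mapsto k_i$. For $i\ge1$, the key $k_i$ also issues $\mathtt{chk}_i\mapsto\mathtt{id}$. Thus $\mathtt{chk}_i$ fixes a pool that contains $k_i$, and empties any other.

The remaining certificates are issued by $k_0$. They are $\mathtt{any}_{s+1}\mapsto\mathtt{id}$ and, for $1\le i\le s$ and $Z\in\{\mathtt{any},\mathtt{bad}\}$,

$$\mathtt{add}_i\mapsto\mathtt{id},\qquad \mathtt{add}_i\mapsto k_i,\qquad \mathtt{bad}_i\mapsto\mathtt{any}_{i+1}.\mathtt{chk}_i,$$

$$Z_i\mapsto Z_{i+1},\qquad Z_i\mapsto\mathtt{add}_i.Z_{i+1},\qquad Z_i\mapsto Z_{i+1}.\mathtt{chk}_i,\qquad Z_i\mapsto\mathtt{add}_i.Z_{i+1}.\mathtt{chk}_i.$$

There is no certificate for $\mathtt{bad}_{s+1}$. The goal is $k_0.\mathtt{bad}_1\mapsto k_0$.

Downward induction on $i$ shows that $F_{\mathtt{any}_i}(S)\subseteq S\cup\{k_i,\dots,k_s\}$. In particular, $\mathtt{any}_{i+1}.\mathtt{chk}_i$ empties every pool that lacks $k_i$. A second downward induction then shows that $F_{\mathtt{bad}_i}(S)=\emptyset$ whenever $S\subseteq\{k_0,\dots,k_{i-1}\}$. So $Q$ is negative.

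Take a pooling model in which $E_Q$ holds and the goal fails. For $I\subseteq\{1,\dots,s\}$, let $u_I$ be $k_0$ followed by the names $\mathtt{add}_i$, for $i\in I$ in increasing order. Let $v_I$ be $\mathtt{id}$ followed by the names $\mathtt{chk}_i$, for $i\in I$ in decreasing order. Expressions that begin with a key denote the same set at every key, so we omit their subscripts. By Theorem 3.1(b), both $[\![u_I]\!]$ and $[\![u_I.v_I]\!]$ contain $k_0$. Choose a key $y_I\in[\![u_I]\!]$ with $k_0\in[\![v_I]\!]_{y_I}$. It is active, because $v_I$ begins with a local name.

Suppose that there is an index $i\in J\setminus I$. We can expand $k_0.\mathtt{bad}_1$ into $u_I.v_J$ by applying one certificate at each level $j=1,\dots,s$. We include $\mathtt{add}_j$ iff $j\in I$ and $\mathtt{chk}_j$ iff $j\in J$, and we pass from $\mathtt{bad}$ to $\mathtt{any}$ at level $i$. Finally we replace $\mathtt{any}_{s+1}$ by $\mathtt{id}$. At each step, the prefix of the expanded name is some $u_{I'}$, whose denotation contains the issuer $k_0$. Pooling and Left Monotonicity therefore give

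$$[\![k_0.\mathtt{bad}_1]\!]\supseteq[\![u_I.v_J]\!].$$

If $y_I=y_J$, the right side contains $k_0$, contrary to the failure of the goal. Of any two distinct sets, one is not contained in the other. So the $2^s$ keys $y_I$ are distinct. ∎
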